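\documentclass[twocolumn,showkeys,pra]{revtex4}
\usepackage{amsfonts,amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\begin{document}

\title{Information trade-offs for the pure-loss channel:\\
a short proof of optimality for transmissivity at least one half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{trade-off coding, bosonic channels, minimum output entropy}

\begin{abstract}
Wilde, Hayden, and Guha found achievable regions for trading classical
communication, quantum communication, and entanglement, and for trading public
communication, private communication, and secret key, over a pure-loss bosonic
channel with a mean photon constraint. They showed that both regions are optimal
for transmissivity at least one half, assuming a minimum output entropy
conjecture. A 2026 preprint of OpenAI obtains that conjecture, for finite-energy
states, by proving the entropy photon-number inequality. We give a short proof of
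the resulting unconditional capacity theorem for transmissivity at least one
half. It starts from the general coding theorems of Wilde and Hsieh and proves
the required entropy bound in full. We keep the variational strategy of the
OpenAI proof, but replace its complex analysis by a real fixed-point iteration.
We also dispense with its moment penalty, and with the limit that removes that
penalty, by showing that the minimizer is already regular enough.
\end{abstract}
\maketitle

Shannon showed that a single number, the capacity, separates the rates at which a
noisy classical channel can be used reliably from those at which it
cannot~\cite{Shannon}. An optical link calls for a quantum description, and it
has several capacities, one for each kind of information it can carry. For the
pure-loss bosonic channel, the basic model of fiber and free-space transmission,
the classical and quantum capacities have long been known~\cite{GGLMSY,WPG}.

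A sender may also wish to carry out several tasks at once, and she can then do
better than to divide the channel uses among them~\cite{DS,Shor}. Wilde and Hsieh
characterized the attainable net rates by multi-letter formulas, both for
classical communication, quantum communication, and entanglement~\cite{WHq} and
for public communication, private communication, and secret key~\cite{WHp}.
Wilde, Hayden, and Guha evaluated these formulas on Gaussian ensembles for the
pure-loss channel and found large gains over time-sharing~\cite{WHG,WHGlong}.
Adapting an argument for the broadcast channel~\cite{GSE}, they proved their
regions optimal for transmissivity at least $1/2$, conditional on the conjecture
that thermal states minimize the multimode output entropy at fixed input entropy.

That conjecture is the hard part of the problem. De Palma, Trevisan, and
Giovannetti proved it for one mode~\cite{DTG}, and De Palma derived outer bounds
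on the trade-off regions from weaker multimode inequalities~\cite{DP}. A recent
preprint of OpenAI proves the entropy photon-number inequality for finite-energy
states, which contains the conjecture for such states~\cite{OAI}. Gao and Adesso
use a similar argument to compare relative entropies under more general Gaussian
maps~\cite{GA}. A different method, due to Beigi and Mehrabi, covers additive
noise and attenuators with a sufficiently hot environment, but it leaves pure
loss conditional on a conjecture about qubits~\cite{BM}.

In this letter, we prove that the two regions are achievable for every
transmissivity and optimal for transmissivity at least $1/2$, without assuming
the conjecture or quoting any of these entropy bounds. Our plan for the entropy
bound comes from Ref.~\cite{OAI}: minimize the deficit in the inequality, read off
a contraction of one norm from the second variation, transfer it to a second
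norm, and compare with the first variation along thermal relaxation. Our
contribution is to shorten two technical parts of that plan. The transfer between
norms now rests on a fixed-point iteration, and the regularity of the minimizer
follows from its own variational equation.

\textit{Trading bits, qubits, and ebits}---The pure-loss channel
$\mathcal{N}_\eta$ mixes its input $A$ with the vacuum on a beamsplitter of
transmissivity $\eta$. One output $B$ goes to the receiver and the other output
$B'$ to the environment, so the complementary channel is $\mathcal{N}_{1-\eta}$ up
to a phase. A code may use at most $N_S$ photons per mode on average, where
$0<N_S<\infty$. Logarithms are natural; dividing a rate by $\ln2$ converts it to
bits.

We write $H$ for entropy, $D$ for relative entropy, and
$\hat n=\sum_ja_j^\dagger a_j$ for the total photon number of $n$ modes. A
one-mode thermal state of mean photon number $N$ has entropy
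$g(N)=(N+1)\ln(N+1)-N\ln N$. We use the standard facts that the states with
$\Tr\sigma\hat n\le nN$ form a trace-norm compact set, on which $H$ is continuous
and at most $ng(N)$~\cite{Holevo,Winter}.

Let $C$, $Q$, and $E$ be the net rates of classical communication, quantum
communication, and entanglement, with negative values denoting consumption.

\textbf{Theorem 1.} \textit{For $0\le\eta\le1$, every triple satisfying}
\begin{align}
C+2Q&\le g(\lambda N_S)+g(\eta N_S)-g((1-\eta)\lambda N_S),\nonumber\\
Q+E&\le g(\eta\lambda N_S)-g((1-\eta)\lambda N_S),\nonumber\\
C+Q+E&\le g(\eta N_S)-g((1-\eta)\lambda N_S)\label{eq:CQE}
\end{align}
\textit{for some $\lambda\in[0,1]$ is achievable. For $\eta\ge1/2$, no other
triple is achievable.}

Like Ref.~\cite{WHG}, we start from the coding theorem for finite-dimensional
channels~\cite{WHq}. For an ensemble of inputs to $n$ channel uses, labelled by a
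classical register $X$, consider
\begin{align}
n(C+2Q)&\le H(B)+H(A|X)-H(B'|X),\nonumber\\
n(Q+E)&\le H(B|X)-H(B'|X),\nonumber\\
n(C+Q+E)&\le H(B)-H(B'|X).\label{eq:WH}
\end{align}
The direct part says that such rates are achievable. The converse constructs from
any code an ensemble, with the same average input, that obeys (\ref{eq:WH}) up to
corrections. These depend on the error and on the sizes of the noiseless
registers, not on the channel dimension, and they are $o(n)$ for codes with fixed
rates and vanishing error.

For achievability, we use the ensemble of Ref.~\cite{WHG}: a thermal state of
mean $\lambda N_S$, displaced by a circular complex Gaussian variable of variance
$(1-\lambda)N_S$. Its average is thermal with mean $N_S$. Loss maps displaced
thermal states to displaced thermal states, so, per mode,
\begin{align}
H(B)&=g(\eta N_S),\quad H(A|X)=g(\lambda N_S),\nonumber\\
H(B|X)&=g(\eta\lambda N_S),\nonumber\\
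H(B'|X)&=g((1-\eta)\lambda N_S).\label{eq:four}
\end{align}
This turns (\ref{eq:WH}) into (\ref{eq:CQE}).

A cutoff justifies using the finite-dimensional theorem. Test whether an $n$-mode
input has at most $K$ photons in total, and replace it by the vacuum if it does
not. This does not raise the mean photon number, and it confines $A$, $B$, and
$B'$ to finite-dimensional spaces. For large $K$ it disturbs any given code
arbitrarily little, so the converse applies.

For the direct part, take $n$ copies of the Gaussian ensemble with some $N<N_S$ in
place of $N_S$, and let $K=\lfloor nN_S\rfloor$. Every code for this truncated
block obeys the photon constraint. By the law of large numbers and gentle
measurement, the cutoff moves the states by an average trace distance that tends
to zero. Two $n$-mode states at trace distance $\epsilon$, with mean photon
numbers at most $nN'$, differ in entropy by at most
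$2n\epsilon g(N'/\epsilon)+\ln2$~\cite[Lemma~15]{Winter}. This bound is jointly
concave in $(\epsilon,N')$, so the four averaged entropies change by $o(n)$.
Carath\'eodory's theorem makes the truncated ensemble finite, and we let
$n\to\infty$ and then $N\uparrow N_S$.

Optimality rests on the following bound, which we prove below.

\textbf{Theorem 2.} \textit{Let $0<\eta\le1$, $N>0$, and
$\mu=\eta g'(\eta N)/g'(N)$. Every $n$-mode state $\sigma$ of finite mean photon
number satisfies}
\begin{equation}
H(\mathcal{N}_\eta^{\otimes n}(\sigma))-ng(\eta N)
\ge\mu\,[H(\sigma)-ng(N)].\label{eq:MOE}
\end{equation}

Choosing $N$ so that $H(\sigma)=ng(N)$ gives the conjectured bound. The linear
form (\ref{eq:MOE}) has the advantage that it can be averaged directly over an
ensemble.

Let $1/2\le\eta<1$, and consider an ensemble obeying the photon constraint. Then
$H(B)\le ng(\eta N_S)$ and $H(B'|X)\le H(B')\le ng((1-\eta)N_S)$. Define
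$\lambda\in[0,1]$ by
\begin{equation}
H(B'|X)=ng((1-\eta)\lambda N_S).\label{eq:lambda}
\end{equation}
The state of $B'$ arises from that of $A$ by pure loss of transmissivity
$1-\eta$, and from that of $B$ by pure loss of transmissivity $(1-\eta)/\eta$.
For $N>\lambda N_S$, apply Theorem~2 to these two channels, with reference photon
numbers $N$ and $\eta N$, and average over $X$. Both left sides are negative by
(\ref{eq:lambda}), so both right sides are. Letting $N\downarrow\lambda N_S$ gives
\begin{equation}
H(A|X)\le ng(\lambda N_S),\quad H(B|X)\le ng(\eta\lambda N_S).\label{eq:upper}
\end{equation}
For $\eta=1$, Eqs.~(\ref{eq:lambda}) and (\ref{eq:upper}) hold with $\lambda=1$.
Thus (\ref{eq:WH}) implies (\ref{eq:CQE}). The union of the regions
(\ref{eq:CQE}) over $\lambda\in[0,1]$ is closed, so the $o(n)$ corrections do not
matter. This derives Theorem~1 from Theorem~2.

\textit{Trading public bits, private bits, and key}---Now let $R$, $P$, and $S$
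be the net rates of public communication, private communication, and secret key,
with an eavesdropper holding $B'$.

\textbf{Theorem 3.} \textit{For $0\le\eta\le1$, every triple satisfying}
\begin{align}
R+P&\le g(\eta N_S),\nonumber\\
P+S&\le g(\eta\lambda N_S)-g((1-\eta)\lambda N_S),\nonumber\\
R+P+S&\le g(\eta N_S)-g((1-\eta)\lambda N_S)\label{eq:RPS}
\end{align}
\textit{for some $\lambda\in[0,1]$ is achievable. For $\eta\ge1/2$, no other
triple is achievable.}

The coding theorem of Ref.~\cite{WHp} has the same two parts as before, for
ensembles with two labels $X,Y$ and the inequalities
\begin{align}
n(R+P)&\le I(XY;B),\nonumber\\
n(P+S)&\le I(Y;B|X)-I(Y;B'|X),\nonumber\\
n(R+P+S)&\le I(XY;B)-I(Y;B'|X).\label{eq:WHp}
\end{align}
The cutoff argument applies unchanged. For achievability, decompose each
displaced thermal state above into coherent states, labelled by $Y$. Both outputs
are pure given $XY$, so (\ref{eq:four}) turns (\ref{eq:WHp}) into (\ref{eq:RPS}).

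For $\eta\ge1/2$, let $A_0$ purify any one input state. Data processing gives
$I(A_0;B)\ge I(A_0;B')$, which says that $H(B)\ge H(B')$ for that state. Hence
$H(B|XY)\ge H(B'|XY)$, and the right sides of (\ref{eq:WHp}) are at most $H(B)$,
$H(B|X)-H(B'|X)$, and $H(B)-H(B'|X)$. Equations (\ref{eq:lambda}) and
(\ref{eq:upper}) now give (\ref{eq:RPS}). It remains to prove Theorem~2.

\textit{A rule for combining norms}---Fix $\eta$ and $N$ as in Theorem~2, and put
$N_A=N$ and $N_B=\eta N$. A formula without the subscript $A$ or $B$ will apply at
both the input and the output, each with its own value of $N$. Define
\[
\beta=g'(N)=\ln(1+1/N),\quad c_-=N\beta,\quad c_+=(N+1)\beta.
\]
As $N$ grows, $c_-$ increases and $c_+$ decreases. Therefore
\begin{equation}
c_{-,B}/c_{-,A}=\mu\le1,\qquad c_{+,B}\ge c_{+,A}.\label{eq:c}
\end{equation}

Let $\Phi$ be a channel, and let $\rho$ and $\omega=\Phi(\rho)$ be faithful
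states. A \emph{weight} $u$ is a pair of positive functions $u_A,u_B$ of $x,y>0$,
homogeneous of degree one. It defines the norm
\[
\|T\|_u^2=\sum_{l,k}\frac{|\langle l|T|k\rangle|^2}{u(p_k,p_l)},
\]
where $p_k$ and $|k\rangle$ are the eigenvalues and eigenvectors of $\rho$ at the
input and of $\omega$ at the output. Call $u$ \emph{contracting} if
$\|\Phi(T)\|_u\le\|T\|_u$ for every traceless $T$ with finitely many nonzero
entries. Let $L=L(x,y)=(y-x)/\ln(y/x)$ be the logarithmic mean, with $L(x,x)=x$.

\textbf{Lemma.} \textit{If $x$, $y$, and $c_-L$ are contracting, then so is
$f=L(c_+x,c_-y)$.}

This is a dual form of a special case of the interpolation theorem of
Ref.~\cite{OAI}. Steps 1 and 3 below, and Eq.~(\ref{eq:ode}), follow that work.
The iteration in Step~2 replaces its complex-analytic part.

\emph{Step 1: operations on weights.} Contracting weights are closed under four
operations familiar from the theory of operator means~\cite{AD,KA}: positive
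multiples, parallel sums $(u^{-1}+v^{-1})^{-1}$, positive finite pointwise limits,
and sums. The first two are immediate. For limits, the input sum is finite and
Fatou's lemma applies at the output. For sums, use
\begin{equation}
\frac{|z|^2}{u+v}=\min_\zeta\Big[\frac{|z-\zeta|^2}{u}+\frac{|\zeta|^2}{v}\Big]
\label{eq:sum}
\end{equation}
on each entry $z$ of $T$. The optimal ratio $\zeta/z$ is homogeneous of degree
zero, hence constant on the diagonal. The optimizers therefore form a finite
traceless matrix $T'$, and
\[
\|\Phi(T)\|_{u+v}^2\le\|\Phi(T-T')\|_u^2+\|\Phi(T')\|_v^2\le\|T\|_{u+v}^2 .
\]
Riemann sums then give closure under arithmetic and harmonic averages of
continuous families on $[0,1]$. In particular,
$xy/L=\int_0^1[(1-v)/x+v/y]^{-1}dv$ is contracting. We may also multiply a
contracting weight by a positive constant that is at least as large at the output
as at the input. By (\ref{eq:c}), the weights $L$, $c_+L$, and $c_-c_+L$ are thus
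contracting.

Let $\mathcal{S}$ be the smallest class of positive functions of $s\in(0,1]$ that
contains $1$ and $s$ and is closed under the four operations. Every
$\varphi\in\mathcal{S}$ has three properties:
\begin{itemize}
\item[(i)] $L\varphi(u/L)$ is contracting whenever $u\le L$ is;
\item[(ii)] $\varphi(s_v)\in\mathcal{S}$, where $s_v=(1-v)s+v$ and $0\le v\le1$;
\item[(iii)] $s/\varphi(s)\in\mathcal{S}$.
\end{itemize}
Indeed, each property holds for $1$ and $s$ and survives the four operations. For
(iii), note that $\varphi\mapsto s/\varphi$ exchanges sums with parallel sums.

\emph{Step 2: a fixed point.} The positive pairs with logarithmic mean one are
\[
r_-=\frac{\theta}{e^\theta-1},\qquad r_+=r_-+\theta\qquad(\theta\in\mathbb{R}).
\]
Their product $s$ and their sum $b=\theta\coth(\theta/2)$ are even in $\theta$.
From $\theta\,dr_\pm/d\theta=r_\pm(1-r_\mp)$ we get
\[
\theta\,ds/d\theta=s(2-b),\qquad\theta\,db/d\theta=b-2s.
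\]
Since $b>2$ for $\theta\ne0$, the product decreases from $1$ to $0$ as $|\theta|$
grows. So $b$ is a function of $s\in(0,1]$, with $b(1)=2$ and
\begin{equation}
-b'(s)=\frac{1+h(s)}{s},\qquad h(s)\equiv\frac{2(1-s)}{b(s)-2}.\label{eq:ode}
\end{equation}
The expansions $s=1-\theta^2/12+\cdots$ and $b=2+\theta^2/6+\cdots$ show that $h$
is continuous at $1$, with $h(1)=1$. Integrating (\ref{eq:ode}) from $s$ to $1$
gives $h=Jh$, where
\begin{equation}
(J\varphi)(s)=2\Big[\int_0^1\frac{1+\varphi(s_v)}{s_v}\,dv\Big]^{-1}.\label{eq:J}
\end{equation}
By (ii) and (iii), $J$ maps continuous members of $\mathcal{S}$ to continuous
members of $\mathcal{S}$. Also $J\varphi\le2$ for every positive $\varphi$, so
$h\le2$.

For $0<\varphi\le2$, the derivative of $\ln(1+\varphi)$ with respect to
$\ln\varphi$ is at most $2/3$. On any interval $[s_0,1]$ with $s_0>0$, it follows
that
\[
\sup|\ln(J\varphi/h)|\le\tfrac23\sup|\ln(\varphi/h)|.
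\]
The iterates of $J$ starting from the constant $1$ therefore converge to $h$.
Hence $h\in\mathcal{S}$, and $-1/b'=s/(1+h)\in\mathcal{S}$ by (iii).

\emph{Step 3: assembling $f$.} The pairs $(x/L,y/L)$ and $(c_-,c_+)$ have
logarithmic mean one, with parameters $\theta=\ln(y/x)$ and $\beta$. Their
products are $s=xy/L^2$ and $t=c_-c_+$. Since $Ls$ and $Lt$ are contracting,
property (i) and a harmonic average show that
\[
m=L\Big[\int_0^1-b'\big((1-v)s+vt\big)\,dv\Big]^{-1}
\]
is contracting. By construction $m[b(s)-b(t)]=L(t-s)$, that is,
\begin{equation}
m(x+y-c_-L-c_+L)=c_-c_+L^2-xy.\label{eq:balance}
\end{equation}
Put $U_-=x+c_-L$ and $U_+=y+c_+L$, which are contracting, and let $d_-=c_-L-x$ and
$d_+=y-c_+L$. Equation (\ref{eq:balance}) says that $(U_-+2m)d_+=(U_++2m)d_-$. For
$\theta\ne\beta$ we obtain
\begin{align*}
f=\frac{c_-y-c_+x}{\theta-\beta}
&=\frac{U_-d_++U_+d_-}{2(d_-+d_+)}\\
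&=\frac{U_-U_++m(U_-+U_+)}{U_-+U_++4m}.
\end{align*}
The last expression equals $f$ at $\theta=\beta$ as well, by continuity.
Completing a square gives
\[
\frac{|z|^2}{f}=\min_\zeta\Big[\frac{|z-\zeta|^2}{U_-}+\frac{|z+\zeta|^2}{U_+}
+\frac{|\zeta|^2}{m}\Big].
\]
The argument following (\ref{eq:sum}) now shows that $f$ is contracting, which
proves the Lemma.

Under the same hypotheses,
\begin{equation}
\|\Phi(T)\|_f\le\|T\|_f\quad\text{for all trace-class }T.\label{eq:contract}
\end{equation}
To see this, assume $\|T\|_f<\infty$. If $T$ is traceless, take its finite corners
and correct their traces in one fixed diagonal entry. These matrices converge to
$T$ in trace norm and in $\|\cdot\|_f$, and Fatou's lemma applies at the output.
For general $T$, the identity $f(p,p)=p$ gives
\begin{equation}
\|T\|_f^2=\|T-(\Tr T)\rho\|_f^2+|\Tr T|^2,\label{eq:pyth}
\end{equation}
and likewise at the output with $\omega$. This reduces (\ref{eq:contract}) to the
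traceless case.

\textit{Thermal inputs minimize the output entropy}---Let
$\tau\propto e^{-\beta\hat n}$ be the $n$-mode thermal state. Because
$\mu\beta_A=\eta\beta_B$, inequality (\ref{eq:MOE}) is the same as
\begin{equation}
D(\mathcal{N}_\eta^{\otimes n}(\sigma)\|\tau_B)\le\mu D(\sigma\|\tau_A).
\label{eq:SDPI}
\end{equation}
Relative-entropy formulations of this kind also appear in Refs.~\cite{BM,GA}.

We perturb the channel by a little thermal noise and a rare replacement of the
output, two devices taken from Ref.~\cite{OAI}. For $0<\kappa<\eta$, let $\Psi$ be
the $n$-mode attenuator of transmissivity $\kappa$ whose environment is thermal
with mean $(\eta-\kappa)N_A/(1-\kappa)$ per mode. It maps $\tau_A$ to $\tau_B$, and
so does
\[
\Phi(T)=(1-\delta)\Psi(T)+\delta(\Tr T)\tau_B.
\]
We take $\delta\in(0,1)$ so small that
\begin{equation}
\kappa\Big(1+\sqrt{2\delta/c_{-,B}}\Big)^2<\eta.\label{eq:gap}
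\end{equation}
It suffices to prove that
\[
G(\sigma)\equiv\mu D(\sigma\|\tau_A)-D(\Phi(\sigma)\|\tau_B)\ge0
\]
for all states of finite mean photon number. Indeed, as $\kappa\to\eta$ and
$\delta\to0$, the state $\Phi(\sigma)$ tends to
$\mathcal{N}_\eta^{\otimes n}(\sigma)$ and its mean photon number converges, so
continuity of the entropy gives (\ref{eq:SDPI}).

Up to an additive constant,
\[
G(\sigma)=H(\Phi(\sigma))-\mu H(\sigma)+\varepsilon\Tr\sigma\hat n,
\]
where $\varepsilon=\mu\beta_A-(1-\delta)\kappa\beta_B>0$. Since $g$ is sublinear,
minimizing sequences have bounded mean photon number. Compactness, continuity of
$H$, and lower semicontinuity of the mean photon number give a minimizer $\rho$.
We shall show that $\rho=\tau_A$, where $G$ vanishes.

\emph{Step 1: the variational equation.} Put $\omega=\Phi(\rho)$ and
$\ell_B=-\ln\omega$. Since $\omega\ge\delta\tau_B$, operator monotonicity of the
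logarithm gives $0\le\ell_B\le\beta_B\hat n+\mathrm{const}$ as quadratic forms.
Thus $M=\Phi^\dagger(\ell_B)+\varepsilon\hat n$ lies between $\varepsilon\hat n$
and a multiple of $1+\hat n$. It is a closed form on the domain of $\hat n^{1/2}$,
and its Gibbs state $\gamma\propto e^{-M/\mu}$ is faithful and has finite mean
photon number. Substituting
$H(\Phi(\sigma))=\Tr\Phi(\sigma)\ell_B-D(\Phi(\sigma)\|\omega)$ gives, for a
constant $G_0$,
\[
G(\sigma)=G_0+\mu D(\sigma\|\gamma)-D(\Phi(\sigma)\|\omega).
\]
So $G(\gamma)\le G_0$, while $G(\rho)=G_0+\mu D(\rho\|\gamma)$. Minimality forces
$\rho=\gamma$ and then $G\ge G_0$. With $\ell_A=-\ln\rho$, these two facts read
\begin{gather}
\mu\ell_A=\Phi^\dagger(\ell_B)+\varepsilon\hat n+\mathrm{const},\label{eq:EL}\\
D(\Phi(\sigma)\|\omega)\le\mu D(\sigma\|\rho).\label{eq:local}
\end{gather}

\emph{Step 2: the hypotheses of the Lemma.} For a finite traceless Hermitian
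matrix $T$, the usual finite-dimensional expansion is
$D(\rho+tT\|\rho)=t^2\|T\|_L^2/2+o(t^2)$. Insert $\sigma=\rho+tT$ in
(\ref{eq:local}). At the output, apply the channel that keeps a finite corner in
the eigenbasis of $\omega$ and sends the remaining probability to a flag. Data
processing and the same expansion bound that corner's contribution to
$\|\Phi(T)\|_L^2$ by $\mu\|T\|_L^2$. Enlarging the corner gives
$\|\Phi(T)\|_L^2\le\mu\|T\|_L^2$. Since $L$ is symmetric, the squared norms of
Hermitian and anti-Hermitian parts add. By (\ref{eq:c}), $c_-L$ is therefore
contracting.

For a finite matrix $O$ at the output, the Cauchy--Schwarz and Kadison--Schwarz
inequalities give
\begin{align*}
|\Tr O^\dagger\Phi(T)|^2
&\le\|T\|_x^2\,\Tr\rho\,\Phi^\dagger(O)^\dagger\Phi^\dagger(O)\\
&\le\|T\|_x^2\,\Tr\omega\,O^\dagger O
\end{align*}
for every finite matrix $T$. Optimizing over $O$ shows that $x$ is contracting, and
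taking adjoints does the same for $y$. Hence (\ref{eq:contract}) holds.

\emph{Step 3: a second moment.} Every state $\sigma$ of finite mean photon number
has $\Tr\sigma(\ln\sigma)^2<\infty$. Indeed, choose $q\in(0,1)$ with $q/(1-q)>n$.
Concavity, applied in the number basis, and H\"older's inequality give
\[
\Tr\sigma^q\le[\Tr\sigma(1+\hat n)]^q\,[\Tr(1+\hat n)^{-q/(1-q)}]^{1-q}<\infty,
\]
and $p(\ln p)^2\le\mathrm{const}\cdot p^q$ on $(0,1]$.

Let $V$ be a Stinespring isometry of $\Phi$. The eigenvectors of $\rho$ then
satisfy $\sum_kp_k\|\ell_BV|k\rangle\|^2=\Tr\omega\ell_B^2<\infty$. Testing the
form identity (\ref{eq:EL}) against $|k\rangle$ shows that $|k\rangle$ is in the
domain of $\hat n$, with
\begin{equation}
\varepsilon\hat n|k\rangle=(-\mu\ln p_k-\mathrm{const})|k\rangle
-V^\dagger\ell_BV|k\rangle.\label{eq:moment}
\end{equation}
Squaring and summing with weights $p_k$ gives $\Tr\rho\hat n^2<\infty$. A
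beamsplitter conserves the total photon number and thermal states have all
moments, so $\Tr\omega\hat n^2<\infty$ too.

\emph{Step 4: thermal relaxation.} Let $\sigma$ now stand for $\rho$ at the input
and $\omega$ at the output. Define the trace-class operators
\begin{align*}
Z_j&=(N+1)a_j\sigma-N\sigma a_j,\\
\dot\sigma&=\tfrac12\sum\nolimits_j\big([Z_j,a_j^\dagger]+\mathrm{h.c.}\big)\\
&=\sum\nolimits_j\big[(N+1)a_j\sigma a_j^\dagger+Na_j^\dagger\sigma a_j\big]
-\tfrac12\{\Gamma,\sigma\},
\end{align*}
where $\Gamma=(2N+1)\hat n+nN$. The operator $\dot\sigma$ is the velocity of
$\sigma$ under relaxation toward $\tau$.

These operators are simplest in terms of the normalized characteristic function
\[
\chi_T(z)=e^{(N+1/2)|z|^2}\Tr T\,e^{\sum_j(z_ja_j^\dagger-\bar z_ja_j)},
\]
which determines $T$. The commutation relations and the action of the attenuator
give
\begin{gather*}
\chi_{Z_j}=-\partial_{\bar z_j}\chi_\sigma,\qquad
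\chi_{\dot\sigma}=-\tfrac12\sum\nolimits_j
(z_j\partial_{z_j}+\bar z_j\partial_{\bar z_j})\chi_\sigma,\\
\chi_{\Phi(T)}(z)=(1-\delta)\chi_T(\sqrt\kappa z)+\delta\chi_T(0).
\end{gather*}
The chain rule now yields $\dot\omega=\Phi(\dot\rho)$ and
\begin{equation}
Z_{j,B}=\sqrt\kappa\,\big[\Phi(Z_{j,A})-(\Tr Z_{j,A})\,\delta\tau_B\big].
\label{eq:Z}
\end{equation}

We next pair (\ref{eq:EL}) with $\dot\rho$. For unbounded $O$, we read
$\Tr O\dot\sigma$ as
\begin{multline*}
\sum_kp_k\Big\{\sum_j\big[(N+1)\langle a_jk|O|a_jk\rangle
+N\langle a_j^\dagger k|O|a_j^\dagger k\rangle\big]\\
-\operatorname{Re}\langle\Gamma k|Ok\rangle\Big\}.
\end{multline*}
By Step~3, this converges absolutely if $0\le O\le\mathrm{const}\cdot(1+\hat n)$
and $\sum_kp_k\|Ok\|^2<\infty$. That covers $1$, $\hat n$, and $\ell$ on both
sides, and $\Phi^\dagger(\ell_B)$ at the input.

The identity $\Tr\Phi^\dagger(O)\dot\rho=\Tr O\dot\omega$ holds for the bounded
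operators $O=\min(\ell_B,K)$, and it persists as $K\to\infty$. The terms with
$a_j$ and $a_j^\dagger$ converge monotonically, and those with $\Gamma$ converge by
Cauchy--Schwarz, because $\Tr\omega(\ell_B-O)^2\to0$. Also $\Tr\dot\sigma=0$ and
$\Tr\hat n\dot\sigma=nN-\Tr\sigma\hat n$, so
$\Tr\hat n\dot\omega=(1-\delta)\kappa\Tr\hat n\dot\rho$. Equation (\ref{eq:EL})
therefore gives
\begin{equation}
\mu\Tr(\ell_A-\beta_A\hat n)\dot\rho=\Tr(\ell_B-\beta_B\hat n)\dot\omega.
\label{eq:stat}
\end{equation}

Put $w_{lk}=\sum_j|\langle l|a_j|k\rangle|^2$. Expanding in the eigenbasis of
$\sigma$, we find
\begin{align*}
\Tr\ell\dot\sigma&=\sum\nolimits_{l,k}w_{lk}[(N+1)p_k-Np_l]\ln(p_k/p_l),\\
-\Tr\hat n\dot\sigma&=\sum\nolimits_{l,k}w_{lk}[(N+1)p_k-Np_l].
\end{align*}
The entries of $Z_j$ are $[(N+1)p_k-Np_l]\langle l|a_j|k\rangle$, and
\[
f(p_k,p_l)=\beta\,\frac{(N+1)p_k-Np_l}{\ln(p_k/p_l)+\beta}.
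\]
Hence $\Tr(\ell-\beta\hat n)\dot\sigma=\beta\sum_j\|Z_j\|_f^2$. Since
$\mu\beta_A=\eta\beta_B$, Eq.~(\ref{eq:stat}) becomes
\begin{equation}
\sum\nolimits_j\|Z_{j,B}\|_f^2=\eta\sum\nolimits_j\|Z_{j,A}\|_f^2<\infty.
\label{eq:equal}
\end{equation}

\emph{Step 5: the minimizer is thermal.} Since $\delta\tau_B\le\omega$, we can
write $\delta\tau_B=\omega^{1/2}O\omega^{1/2}$ with $0\le O\le1$. Then
\[
\|\delta\tau_B\|_x^2=\|\delta\tau_B\|_y^2=\Tr\omega O^2\le\delta.
\]
As $f\ge c_-\min(x,y)$, it follows that $\|\delta\tau_B\|_f^2\le2\delta/c_{-,B}$.
Equations (\ref{eq:Z}), (\ref{eq:contract}), and (\ref{eq:pyth}) now give
\[
\|Z_{j,B}\|_f\le\sqrt\kappa\Big(1+\sqrt{2\delta/c_{-,B}}\Big)\|Z_{j,A}\|_f.
\]
By (\ref{eq:gap}), this is compatible with (\ref{eq:equal}) only if every
$Z_{j,A}$ vanishes. Thus $\partial_{\bar z_j}\chi_\rho=0$ for all $j$. The symmetry
$\chi_\rho(-z)=\overline{\chi_\rho(z)}$ gives $\partial_{z_j}\chi_\rho=0$ as well,
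so $\chi_\rho\equiv1$ and $\rho=\tau_A$. This proves Theorem~2, and with it
Theorems 1 and~3.

\textit{Discussion}---The route previously available to the unconditional theorem
combines the reduction of Refs.~\cite{WHG,WHGlong} with Ref.~\cite{OAI}. There, the
weight $m$ is obtained from a Stieltjes representation of $-b'$. Proving it
involves inverting $u\mapsto(\sin u)/u$ on a complex domain with a transcendental
boundary, by a covering-space argument, and then applying the Herglotz theorem
twice. Equation (\ref{eq:J}) makes this unnecessary: the differential equation for
$b$, once integrated, already builds $h$ from sums and parallel sums.

The variational argument of Ref.~\cite{OAI} uses four regularizations, among them
a relative-entropy penalty and a fourth-moment penalty, and it ends with a
compactness argument as the moment penalty is removed. We use neither penalty. The
gap between $\kappa$ and $\eta$ supplies both a minimizer and the final strict
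inequality, and (\ref{eq:moment}) supplies the only extra moment we need. We can
thus work with a single minimizer and show that it is exactly thermal.

Part of the saving also comes from asking for less. Reference~\cite{OAI} allows
arbitrary independent finite-energy states at both ports of the beamsplitter,
whereas trade-off coding over a pure-loss channel needs only a vacuum second port.
We do not reprove the two-input inequality.

\textit{Conclusion}---Under a mean photon constraint, the regions (\ref{eq:CQE})
and (\ref{eq:RPS}) are achievable over every pure-loss channel, and they are the
capacity regions when $\eta\ge1/2$. Beyond the general coding theorems and
standard operator and entropy inequalities, the proof needs one fixed-point
iteration and one minimization. For $\eta<1/2$ the environment's state can no
longer be obtained by attenuating the receiver's, so our argument does not give
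the second bound in (\ref{eq:upper}), and we make no claim of optimality in that
range.

\end{document}
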